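# Tight Bounds on the Value of Auctioning in an Infinite Horizon Inventory-Pricing System

Claude

*Autonomous unpublished manuscript*

We study how much an optimal auction can gain over an optimal list price in the inventory model of van Ryzin and Vulcano (2004). A random number of buyers with i.i.d. regular valuations arrives each period, replenishment is immediate, and the holding cost is linear. Each policy uses its own best basestock level. Our benchmark is the average profit that both would earn if storage were free.

We prove that the auction recovers at most a fraction $\theta$ of the list-price shortfall from this benchmark, where $\theta$ is the profit of a reseller who buys at the monopoly price divided by the monopoly profit. This fraction is $1/4$ for uniform valuations and at most $1/e$ for increasing hazard rates. It is tight for every valuation distribution, in the worst case over the holding cost and the distribution of the number of buyers.

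We then find the largest auction profit compatible with a given list-price profit. If list pricing earns a share $\ell$ of the benchmark in a large market, the auction's share is at most $\ell^{1-1/e}$ for exponential valuations, and at most $\sup_{k=1,2,\dots}\{(k-1)\ell^{1-1/k}-(k-2)\ell\}$ in general. Both bounds are tight, and both hold in finite markets with an explicit error term. In markets of any size, the gain is at most $1/e$ of the benchmark, which is again tight.

*Subject classifications:* optimal auction; list pricing; inventory control; basestock policy; worst-case analysis.

## Introduction

A firm that must stock its product before demand is known has a reason to sell by auction: when many buyers appear, the price rises on its own. A firm that posts a price can respond only by carrying more stock or charging more in every period. How large can the resulting difference in profit be?

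Van Ryzin and Vulcano (2004) formulated a model in which this question can be posed exactly. They proved that a basestock policy with a reserve-price auction is optimal. They also showed that list pricing matches it in three limits: one buyer per period, zero holding cost, and a large, predictable number of buyers with linear holding cost. Away from these limits, their evidence is numerical.

We determine how far these comparisons extend when the distribution of the number of buyers, which we call traffic, is unrestricted. We assume regular valuations and a linear holding cost, and we measure both policies against the profit under free storage.

Our first result says that the auction recovers only a limited share of what the list-price firm loses relative to that benchmark. For uniform valuations the share is at most one quarter, whatever the traffic and the holding cost. For every valuation distribution, the worst case is approached by steady traffic with a rare surge.

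Our second result gives, for each valuation distribution, the exact frontier between the two profits in large markets. The third gives the envelope of these frontiers. It is a square root at low profits and a logarithmic curve at high profits, with infinitely many pieces in between. The fourth gives the frontier over markets of all sizes.

### Literature Review

Harris and Raviv (1981) and Wang (1993) give conditions under which auctions or posted prices are preferable. Van Mieghem and Dada (1999) study the related option of postponing the price until after capacity is chosen and demand is observed. Huh and Janakiraman (2008) extend the structural theory of auctions with replenishment to fixed ordering costs.

The tight comparisons of auctions and list prices that we know of fix the supply and the number of buyers. With $k$ units and i.i.d. regular buyers, one price earns at least a fraction $1-k^ke^{-k}/k!$ of the optimal revenue (Chawla et al. 2010 for $k=1$; Yan 2011), and Dütting et al. (2016) show that this is tight. Jin et al. (2021) and Jin and Li (2026) treat nonidentical buyers. These results do not cover random traffic, and a ratio of revenues does not give a ratio of profits net of holding cost. Hajiaghayi et al. (2007) and Chen and Farias (2013) allow an uncertain market size, but without a stocking decision.

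We borrow several techniques. Virtual values and revenue curves come from Myerson (1981) and Bulow and Roberts (1989). Alaei et al. (2019) and Beyhaghi et al. (2021) bound an auction's revenue by using the best posted-price revenue as a constraint at every price. The upper bound in our Theorem 4 is an argument of that kind, ending in the familiar equal-revenue integral. The new step behind Theorems 1–3 is to compare each layer of the auction's profit with a list-price firm that holds a *different* stock. The variance bound used there is in the spirit of Scarf (1958).

### Overview

Section 1 gives the model and the four theorems, and §2 proves them. Section 3 treats irregular valuations, discounting, and leadtimes. Section 4 gives numerical illustrations, and §5 concludes. Two approximation lemmas are proved in the appendix.

### Notation

We write $u^+=\max\{u,0\}$ and $\mathrm{Bin}(n,q)$ for a binomial random variable. Monotonicity is weak unless called strict.

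## 1. Model Formulation and Statement of Main Results

### 1.1. Model and Assumptions

In each period, $N$ risk-neutral buyers arrive, each wanting one unit and staying for that period only. The numbers $N$ are i.i.d. over time, bounded, and have positive mean. Valuations are private, independent of the traffic, and i.i.d. with distribution $F$.

The firm replenishes between periods at unit cost $c\ge0$, with no leadtime and no backorders. It pays $hz$ to start a period with $z$ units, where $h>0$, and it maximizes long-run average profit. We call $(F,c,N,h)$ a *market*.

**Assumption 1.** $F$ has a finite mean, and its support is an interval with endpoints $0\le\underline v\le c<\bar v\le\infty$. In the interior it has a continuous positive density $f$, and $J(v)=v-(1-F(v))/f(v)$ is strictly increasing.

Let $\bar s=\bar v-c$. For $0\le s<\bar s$, define
$$
p(s)=J^{-1}(c+s)-c,\qquad Q(s)=P(J(v)>c+s),
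$$
$$
R(s)=p(s)Q(s),\qquad \pi(s)=\int_s^{\bar s}Q(u)\,du .
$$
A list price with margin $p(s)$ is accepted with probability $Q(s)$. The identity $E[J(v);v>u]=u(1-F(u))$ gives
$$
R(s)=\pi(s)+sQ(s),\qquad \pi(s)=\max_v\,(v-c-s)(1-F(v)). \tag{1}
$$
It also shows that $R$ decreases from $R(0)=\pi(0)$ to zero. The monopoly price is $\hat c=c+p(0)$.

### 1.2. The Two Policies

Let $N_s$ be the number of buyers with $J(v)>c+s$, and set
$$
m(s,z)=E\min\{N_s,z\}\le Q(s)E[N].
$$

Van Ryzin and Vulcano (2004, §3.4, Equation (19)) show that the optimal average profit is the maximum over integers $z\ge0$ of the expected sum of the $z$ largest values of $(J(v_i)-c)^+$, less the holding cost. It is earned by a basestock policy and an auction with reserve price $\hat c$.¹ Counting the terms of this sum that exceed each level $s$ gives
$$
\Pi_A=\max_{z\ge0}\Big\{\int_0^{\bar s}m(s,z)\,ds-hz\Big\}. \tag{2}
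$$

The best basestock, list-price policy earns
$$
\Pi_L=\sup_{0\le j<\bar s,\ z\ge0}\{p(j)m(j,z)-hz\}. \tag{3}
$$
Prices below $\hat c$ can be omitted, because they lower both $(v-c)(1-F(v))$ and the chance that an accepting buyer is served. The function $m(s,\cdot)$ is linear between integers, so allowing real $z$ changes neither (2) nor (3).

With free storage, both policies earn $\Pi_0=\pi(0)E[N]$. Define
$$
a=\Pi_A/\Pi_0,\qquad \ell=\Pi_L/\Pi_0,\qquad \delta=\sqrt{h/\Pi_0}.
$$
Then $0\le\ell\le a\le1$. The parameter $\delta$ is small in large markets. In particular, if the auction's optimal basestock level is $z^*\ge1$, then $hz^*\le\Pi_0$, so $\delta\le1/\sqrt{z^*}$.

A pair $(x,y)$ is *attainable* if some sequence of markets has $\ell\to x$ and $\liminf a\ge y$. It is *attainable in large markets* if the sequence also has $\delta\to0$.

### 1.3. Statement of Main Theorems

Assumption 1 is in force in all four theorems. Define
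$$
\theta=\frac{\pi(p(0))}{\pi(0)}=\frac{\max_v\,(v-\hat c)(1-F(v))}{\max_v\,(v-c)(1-F(v))}<1 .
$$
The numerator is the profit per buyer of a reseller whose unit cost is the monopoly price.

**Theorem 1.** *In every market,*
$$
\Pi_A-\Pi_L\le\theta\,(\Pi_0-\Pi_L). \tag{4}
$$
*For every $F$ and $c$, no smaller constant is valid for all $N$ and $h$, even if $N$ takes only two values. For uniform valuations, $\theta=1/4$. For increasing hazard rates, $\theta\le1/e$, with equality in the exponential case.*

To obtain the whole frontier, define for $x>0$ and $\eta\ge0$
$$
G(x,\eta)=\int_0^{\bar s}\min\Big\{\frac{Q(s)}{\pi(0)},\ \inf_{0\le j<\bar s}\Big[\frac{xQ(s)}{R(j)}+\frac{\eta}{p(j)}\Big]\Big\}ds-\eta, \tag{5}
$$
and let $\Phi_F(x)=\sup_{\eta\ge0}G(x,\eta)$. Because $G$ is jointly concave, $\Phi_F$ is concave and hence continuous. It equals one for $x\ge1$.

**Theorem 2.** *Fix $F$ and $c$.*

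*(i) For every $N$ and $h$, we have $a\le\Phi_F(\ell+\delta)$.*

*(ii) For each $x\in(0,1)$, the pair $(x,\Phi_F(x))$ is attainable in large markets with this $F$ and $c$.*

*(iii) If $F$ is exponential, then $\Phi_F(x)=x^{1-1/e}$ for $x\in(0,1]$.*

For exponential valuations, the auction profit is therefore bounded by a geometric mean:
$$
\Pi_A\le \Pi_0^{1/e}\big(\Pi_L+\sqrt{h\Pi_0}\big)^{1-1/e}.
$$

Next we let $F$ vary. For $x\in(0,1)$ and integers $k\ge1$, let
$$
a_k(x)=(k-1)x^{1-1/k}-(k-2)x,\qquad \Phi(x)=\sup_k a_k(x).
$$
Set $\Phi(x)=1$ for $x\ge1$.

**Theorem 3.** *In every market, $a\le\Phi(\ell+\delta)$. For each $x\in(0,1)$, the pair $(x,\Phi(x))$ is attainable in large markets. Moreover,*
$$
\Phi(x)=\begin{cases}\sqrt x & \text{if } 0<x\le 9-4\sqrt5\approx0.056,\\[2pt] x+x\ln(1/x) & \text{if } e^{-2}\le x\le1.\end{cases}
$$

The term $\delta$ cannot simply be removed, as the last theorem shows.

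**Theorem 4.** *In every market,*
$$
a-\ell\le\begin{cases}1/e & \text{if } \ell\le1/e,\\ \ell\ln(1/\ell) & \text{if } \ell\ge1/e.\end{cases}
$$
*This remains true if $hz$ is replaced by any increasing convex cost $H(z)$ with $H(0)=0$. At each $\ell\in[0,1)$, the bound is attainable with linear costs.*

## 2. Analysis of the Bounds

### 2.1. Two Lemmas

The first lemma bounds any layer $s$ of the auction's profit using any list price $j$.

**Lemma 1.** *For every integer $z\ge0$ and all $s,j\in[0,\bar s)$,*
$$
m(s,z)\le\Lambda\frac{Q(s)}{R(j)}+\frac{hz}{p(j)},
$$
*where $\Lambda=\Pi_L$ if $j\le s$, and $\Lambda=\Pi_L+\delta\Pi_0$ if $j>s$.*

**Proof.** Let $t=Q(j)/Q(s)$ and $Y=t\,p(j)\,m(s,z)$. The claim is equivalent to $Y-htz\le\Lambda$.

Suppose $j\le s$. Given $N_j$, the count $N_s$ is $\mathrm{Bin}(N_j,1/t)$. Jensen's inequality gives
$$
m(s,z)\le E\min\{N_j/t,z\}=m(j,tz)/t .
$$
Hence $Y-htz\le p(j)m(j,tz)-htz\le\Pi_L$.

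Suppose $j>s$. We give the list-price firm the stock $tz+b$, where $b>0$. Let $K=\min\{N_s,z\}$. Among the first $K$ buyers counted in $N_s$, in order of index, let $B$ be the number also counted in $N_j$. Given $K$, this number is $\mathrm{Bin}(K,t)$. Since $(u-b)^+\le u^2/(4b)$,
$$
\min\{N_j,tz+b\}\ge\min\{B,tK+b\}\ge B-\frac{(B-tK)^2}{4b}.
$$
The conditional variance of $B$ is at most $tK$. Thus $p(j)m(j,tz+b)\ge Y-Y/(4b)$. Also, $Y\le R(j)E[N]\le\Pi_0$. It follows that
$$
\Pi_L\ge Y-htz-\frac{\Pi_0}{4b}-hb .
$$
Take $b=1/(2\delta)$. $\square$

Most of our examples use the following limit. The proof is in the appendix.

**Lemma 2.** *Fix $F$, $c$, and $h$. Let $X\ge0$ be bounded with positive mean, let $S(y)=E\min\{X,y\}$, and let $N=\lceil nX\rceil$. As $n\to\infty$, we have $\delta\to0$, and the three profits divided by $n$ converge to*
$$
\bar\Pi_0=\pi(0)E[X],\qquad
\bar\Pi_A=\sup_{z\ge0}\Big\{\int_0^{\bar s}E\min\{XQ(s),z\}\,ds-hz\Big\},
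$$
$$
\bar\Pi_L=\sup_{0\le j<\bar s,\ y\ge0}\{R(j)S(y)-hQ(j)y\}.
$$

### 2.2. Proof of Theorem 1

**The bound.** Put $\sigma=p(0)$. Lemma 1 with $j=0$ gives
$$
\int_0^{\sigma}m(s,z)\,ds\le\Pi_L\frac{\pi(0)-\pi(\sigma)}{\pi(0)}+hz=(1-\theta)\Pi_L+hz .
$$
The rest of the integral in (2) is at most $E[N]\pi(\sigma)=\theta\Pi_0$. Therefore $\Pi_A\le(1-\theta)\Pi_L+\theta\Pi_0$, which is (4).

**Tightness.** Let $d=Q(0)/Q(\sigma)$. Let $X=d$ with probability $\varepsilon$ and $X=1$ otherwise. Set $h=\varepsilon\sigma$ and $\mu=E[X]=1-\varepsilon+\varepsilon d$.

With $z=Q(0)$, the integral $\int\min\{XQ(s),z\}\,ds$ equals $\pi(0)$ when $X=1$. It equals $\sigma Q(0)+d\pi(\sigma)=(1+d\theta)\pi(0)$ when $X=d$. The holding cost is $\varepsilon\pi(0)$. Hence
$$
\bar\Pi_0-\bar\Pi_A\le\varepsilon d(1-\theta)\pi(0). \tag{6}
$$

For the list price, $S$ is piecewise linear, so it suffices to consider $y\in\{0,1,d\}$. For small $\varepsilon$, Equation (1) gives
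$$
\bar\Pi_L=\max\{\pi(h),\ \mu\,\pi(hd/\mu)\}. \tag{7}
$$
Since $\pi'(0)=-Q(0)$, both terms equal $(1-\varepsilon)\pi(0)+o(\varepsilon)$. Thus
$$
\bar\Pi_0-\bar\Pi_L=\varepsilon d\,\pi(0)+o(\varepsilon).
$$
Compare this with (6), let $\varepsilon\to0$, and apply Lemma 2.

**Values of $\theta$.** For uniform valuations, $\pi(s)$ is proportional to $(\bar s-s)^2$ and $\sigma=\bar s/2$, so $\theta=1/4$. For any $F$, the hazard rate at $\hat c$ is $1/\sigma$. If the hazard rate is increasing, then $1-F(\hat c+u)\le Q(0)e^{-u/\sigma}$ for $u\ge0$. Hence $\theta\le\max_u(u/\sigma)e^{-u/\sigma}=1/e$, with equality for a constant hazard rate. $\square$

### 2.3. Proof of Theorem 2

**Part (i).** Let $z$ be an optimal integer stock in (2), and put $\eta=hz/\Pi_0$. By Lemma 1 and the bound $m(s,z)\le Q(s)E[N]$, the ratio $m(s,z)/\Pi_0$ is at most the integrand in (5) at $x=\ell+\delta$. Hence $a\le G(\ell+\delta,\eta)$.

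**Part (ii).** Since $G(x,\eta)\ge G(x,0)-\eta$, it suffices to attain $(x,G(x,\eta))$ for each $\eta>0$. Choose $0<h<p(0)\min\{\eta,1-x\}$, and define
$$
\Psi(y)=\inf_j\Big[\frac{x\pi(0)}{R(j)}+\frac{hy}{p(j)}\Big],\qquad S(y)=\min\{y,\Psi(y),1\}.
$$
The function $S$ is increasing and concave, with $S(0)=0$ and slope at most one.

It also equals one for large $y$. Indeed, the first term in the brackets is at least one unless $R(j)>x\pi(0)$, and $p(j)$ is bounded on that set. Therefore $S(y)=E\min\{X,y\}$ for the bounded variable $X$ whose tail $P(X>y)$ is the right derivative of $S$. This variable has mean one, so $\bar\Pi_0=\pi(0)$.

The inequality $S\le\Psi$ says that $R(j)S(y)-hQ(j)y\le x\pi(0)$ for all $j$ and $y$. Also, $\Psi(1)\le x+h/p(0)<1$, so $S(1)=\Psi(1)$. Taking $y=1$ and $j$ approaching the infimum shows that $\bar\Pi_L=x\pi(0)$.

For the auction, take $z=\eta\pi(0)/h$. Then $z/Q(s)\ge\eta p(0)/h>1$, so
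$$
E\min\{XQ(s),z\}=Q(s)S(z/Q(s))=Q(s)\min\{1,\Psi(z/Q(s))\}.
$$
This is $\pi(0)$ times the integrand in (5). Hence $\bar\Pi_A\ge\pi(0)G(x,\eta)$, and Lemma 2 applies.

**Part (iii).** Formula (5) does not depend on the unit of money, so we may assume that $F$ has mean one. Then $p(s)=1+s$ and $Q(s)=\pi(0)e^{-s}$. Fix $x<1$ and $\eta>0$, and write $\lambda=\ln(1/x)$. The integrand is
$$
\min\Big\{e^{-s},\ \inf_{j\ge0}\frac{xe^{j-s}+\eta}{1+j}\Big\}.
$$

The infimum is attained at the solution $j=j(s)$ of $xje^{j-s}=\eta$, and it equals $\eta/j$. It is at most $e^{-s}$ exactly when $j\le\lambda$. Along this solution, $ds=(1+1/j)\,dj$.

Put $j_0=j(0)$, so that $\eta=xj_0e^{j_0}$. If $j_0\le\lambda$, then
$$
G(x,\eta)=\eta\int_{j_0}^{\lambda}\Big(\frac1j+\frac1{j^2}\Big)dj+\frac{\eta}{\lambda}-\eta
=xe^{j_0}\Big(j_0\ln\frac{\lambda}{j_0}+1-j_0\Big).
$$
The derivative in $j_0$ is $xe^{j_0}(1+j_0)(\ln(\lambda/j_0)-1)$. The maximum is therefore at $j_0=\lambda/e$, where $G=xe^{\lambda/e}=x^{1-1/e}$. For $j_0\ge\lambda$, we have $G=1-\eta$, which is decreasing. Finally, $G(x,0)=x$. $\square$

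### 2.4. Proof of Theorem 3

**2.4.1. The Bound.** By Theorem 2(i), it suffices to show $G(x,\eta)\le\Phi(x)$ for $x\in(0,1)$. We have $G(x,0)=x=a_1(x)$, so let $\eta>0$.

Put $\rho=x/(x+\eta)$, and define $0=s_0<s_1<\cdots$ by $\pi(s_i)=\rho^i\pi(0)$. On $[s_{i-1},s_i]$, choose $j=s_i$ in (5). The integral over this interval is at most
$$
\frac{x(\pi(s_{i-1})-\pi(s_i))}{R(s_i)}+\frac{\eta s_i}{p(s_i)}
=\eta\,\frac{\pi(s_i)+s_iQ(s_i)}{R(s_i)}=\eta,
$$
by (1). The integral beyond $s_k$ is at most $\pi(s_k)/\pi(0)=\rho^k$. Thus, for every $k\ge1$,
$$
G(x,\eta)\le f_k(\eta):=(k-1)\eta+\Big(\frac{x}{x+\eta}\Big)^k .
$$

Let $\eta_k=x^{1-1/k}-x$, which decreases to zero. Substitution gives
$$
f_k(\eta_k)=x+(k-1)\eta_k=a_k(x),\qquad f_k(\eta_{k+1})=x+k\eta_{k+1}=a_{k+1}(x).
$$
The function $f_k$ is convex, so it is at most $\Phi(x)$ on $[\eta_{k+1},\eta_k]$. These intervals cover $(0,\eta_1]$. For $\eta\ge\eta_1$, we have $f_1(\eta)\le x$. This proves the bound.

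**2.4.2. The Closed Forms.** With $\lambda=\ln(1/x)$, we can write $a_k(x)=x+x\,g(1/k)$, where
$$
g(t)=\frac{(1-t)(e^{\lambda t}-1)}{t}=\lambda+\sum_{i\ge1}\frac{(\lambda-i-1)\lambda^i}{(i+1)!}\,t^i .
$$
If $\lambda\le2$, no term of the sum is positive. Then $\sup_kg(1/k)=\lambda$, which gives the second formula.

If $\lambda>2$, every nonzero term of the series for $t^{2-\lambda}g'(t)$ is strictly decreasing in $t>0$. Hence $g$ first increases and then strictly decreases. Since $a_2>a_1$, the index $k=2$ is optimal whenever $a_2\ge a_3$. With $u=x^{1/6}$, this condition reads $(1-u)(1-u-u^2)\ge0$. It holds exactly when $x\le((\sqrt5-1)/2)^6=9-4\sqrt5$. As $a_2(x)=\sqrt x$, the first formula follows.

**2.4.3. A Staircase Example.** We specify valuations through $Q$, extended by zero beyond $\bar s$. Define the revenue curve
$$
r(q)=\int_0^\infty\min\{Q(s),q\}\,ds .
$$
By (1), $r(Q(j))=R(j)$, and $r$ is constant above $Q(0)$. The list-price profits can therefore be written as
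$$
\Pi_L=\sup_{q,z}\Big\{\frac{r(q)}{q}E\min\{\mathrm{Bin}(N,q),z\}-hz\Big\},\qquad
\bar\Pi_L=\sup_{q,y}\{r(q)S(y)-hqy\}, \tag{8}
$$
where $0<q\le1$. With $N_s$ distributed as $\mathrm{Bin}(N,Q(s))$, all our profit formulas now make sense for a step function $Q$. The next lemma, proved in the appendix, allows us to use one.

**Lemma 3.** *Let $Q:[0,\infty)\to[0,1/2]$ be a nonzero decreasing step function with finitely many steps and bounded support. For any $c\ge0$ and $\gamma>0$, there is an $F$ on a bounded interval $[0,\bar v]$, satisfying Assumption 1, whose three profits are within $\gamma E[N]$ of those computed from $Q$, for all $N$ and $h$. The same holds for the limits in Lemma 2, with $E[X]$ in place of $E[N]$.*

Fix $k\ge2$, $\rho\in(0,1)$, and a small $\varepsilon$ whose reciprocal is an integer. For $i=0,\dots,k-1$, let
$$
w_i=\rho^i,\qquad M_i=\rho^{k-1-i},\qquad q_i=\varepsilon^{2i+2}.
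$$
Set $w_k=M_{-1}=0$. Let $Q$ equal $q_0,\dots,q_{k-1}$ on consecutive intervals of lengths $(w_i-w_{i+1})/q_i$, and zero afterward.

Given traffic levels $1\le n_0<\dots<n_{k-1}$, let $X=n_i$ with probability $(M_i-M_{i-1})/n_i$, and let $X=0$ otherwise. Then $\pi(0)=E[X]=1$, and
$$
r(q)=\sum_i(w_i-w_{i+1})\min\{1,q/q_i\},\qquad
S(y)=\sum_i(M_i-M_{i-1})\min\{1,y/n_i\}.
$$
We will use the sum
$$
\Gamma=\sum_i(w_i-w_{i+1})M_i=\rho^{k-1}\big(1+(k-1)(1-\rho)\big). \tag{9}
$$

To attain $(x,a_k(x))$, take $\rho=x^{1/k}$, $n_i=1/q_i$, and $h=\rho^{k-1}-x$. The auction with $z=1$ gives
$$
\bar\Pi_A\ge\sum_i(w_i-w_{i+1})S(n_i)-h\ge\Gamma-h=x+(k-1)h=a_k(x).
$$

The limiting list-price objective in (8) is piecewise linear in each variable separately. Its supremum is therefore zero or is reached at some pair $(q_i,n_{i'})$. At that pair it equals
$$
\rho^{k-1+i-i'}-h\,\varepsilon^{2(i-i')}+O(\varepsilon^2).
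$$
As $\varepsilon\to0$, this tends to $x$ if $i=i'$, to at most $\rho^k=x$ if $i>i'$, and to $-\infty$ if $i<i'$. Hence $\bar\Pi_L\to x$.

By Lemmas 2 and 3, the pair $(x,a_k(x))$ is attainable in large markets. A diagonal choice over $k$ attains $(x,\Phi(x))$. $\square$

### 2.5. Proof of Theorem 4

**The bound.** With holding cost $H$, formulas (2) and (3) hold with $H(z)$ in place of $hz$ and with integer $z$. Let $z$ be optimal for the auction, and put $u=\ell+H(z)/\Pi_0$.

The list-price firm can hold the same stock, so $p(s)m(s,z)\le u\Pi_0$. Since $R(s)\ge\pi(s)$,
$$
\frac{m(s,z)}{\Pi_0}\le\frac{Q(s)}{\pi(0)}\min\Big\{1,\frac{u\,\pi(0)}{\pi(s)}\Big\}.
$$
Integrating with the substitution $w=\pi(s)/\pi(0)$ gives
$$
a-\ell\le\int_0^1\min\{1,u/w\}\,dw-u\le u\,(\ln(1/u))^+,
$$
where the last expression is zero at $u=0$. Maximizing over $u\ge\ell$ proves the bound.

**Tightness.** For $x\ge1/e$, Theorem 3 supplies the examples. For $0\le x<1/e$, use the staircase in a small market:
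$$
\rho^{k-1}=1/e,\qquad n_i=\varepsilon/q_i,\qquad N=X,\qquad h=1/e-x .
$$
Here $N$ is integer valued and $\Pi_0=1$.

For $i'\le i$, we have $n_{i'}q_i\le\varepsilon$. Hence $P(\mathrm{Bin}(N,q_i)\ge1)\ge(1-\varepsilon)q_iM_i$. Stocking one unit, and taking $q=q_0$ for the list price, gives
$$
\Pi_A\ge(1-\varepsilon)\Gamma-h,\qquad \Pi_L\ge(1-\varepsilon)/e-h .
$$

It remains to bound $\Pi_L$ from above. By Jensen's inequality, the list-price profit before holding cost is at most $r(q)S(z/q)\le1$. Only integers $1\le z\le1/h$ can therefore give a positive profit.

Let $i$ be the least index with $q\ge\sqrt\varepsilon\,q_i$. If there is none, then $r(q)\le\sqrt\varepsilon$. Otherwise, $r(q)\le w_i+\sqrt\varepsilon$. In that case $qn_{i'}\ge\varepsilon^{-1/2}$ for $i'>i$, so $S(z/q)\le M_i+z\sqrt\varepsilon$. Since $w_iM_i=1/e$, in both cases
$$
r(q)S(z/q)\le1/e+(1+1/h)\sqrt\varepsilon .
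$$

Thus $\Pi_L\to x$ as $\varepsilon\to0$. By (9),
$$
\liminf_{\varepsilon\to0}\Pi_A\ge x+(k-1)\big(1-e^{-1/(k-1)}\big)/e .
$$
The right side tends to $x+1/e$ as $k\to\infty$. Lemma 3 completes the proof. $\square$

## 3. Some Extensions

### 3.1. Irregular Valuations

The upper bounds do not require $J$ to be monotone. In general, let $c+p(s)$ be the largest maximizer in (1), let $Q(s)=1-F(c+p(s))$, and let $N_s$ count the valuations above $c+p(s)$. Then $p$ is increasing, and (1) holds by the envelope theorem.

Up to a null set, $N_s$ counts the buyers whose ironed virtual value (Myerson 1981) exceeds $c+s$. Hence (2) is the profit of the optimal ironed auction, and (3) is a lower bound on the best list-price profit. Lemma 1 and the upper bounds in Theorems 1–4 use nothing more.

### 3.2. Discounted Profit

Suppose the firm starts empty and discounts by $\alpha\in(0,1)$. At the end of period $t$ it raises its stock to $z_t$ and pays the ordering and holding costs. Its order equals its sales plus $z_t-z_{t-1}$.

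Let $D_t$ be the revenue in period $t$ less $c$ times the sales. Summation by parts shows that the discounted profit is
$$
\sum_{t\ge1}\alpha^tE[D_{t+1}-h'z_t],\qquad h'=\frac{h+(1-\alpha)c}{\alpha}.
$$
A constant basestock level maximizes every term. The two optimal values are therefore $\alpha/(1-\alpha)$ times (2) and (3), evaluated at $h'$. All the upper bounds apply with $h'$ in place of $h$.

### 3.3. Leadtimes and Correlated Traffic Under Basestock Ordering

Suppose a unit sold in period $t$ is replaced in time for period $t+\tau+1$. Each firm starts with a stock $z$ of its choice, reorders what it sells, and pays $hz$ per period for units on hand and on order. Traffic over a horizon of $T$ periods may have any bounded joint distribution, independent of the valuations. The inequalities of Theorems 1 and 4 still hold for the profits per period.

To see this, let $W(d,z)$ be the maximum of $\sum_ty_t$ subject to $0\le y_t\le d_t$ and to sales of at most $z$ in any $\tau+1$ or fewer consecutive periods. It has three properties.

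1. It is concave and positively homogeneous in $(d,z)$, as the value of a linear program.
2. It is achieved by selling whenever possible. Cumulative sales satisfy $Y_t\le\min\{Y_{t-1}+d_t,\,Y_{t-\tau-1}+z\}$, and that policy gives equality at every step.
3. For integer $d$, it is linear between integer values of $z$, because it is the best reward from a flow of size $z$ in a network with integer capacities. The network has uncapacitated arcs $t\to t+1$ with no reward, and arcs $t\to\min\{t+\tau+1,T+1\}$ with capacity $d_t$ and unit reward.

Redefine $m(s,z)=E[W(d,z)]/T$, where $d_t$ is the value of $N_s$ in period $t$. The units that an auction awards to these buyers form a feasible $y$. Thus (2) is an upper bound on the auction's profit, while (3) is a lower bound on the list-price profit. The Jensen argument for $j\le s$ in Lemma 1 is unchanged, and the proofs of both inequalities go through.

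## 4. Numerical Comparisons

Table 1 evaluates the three frontiers.

**Table 1.** Largest possible auction share $a$ for a given list-price share $\ell$.

| $\ell$ | Exponential $F$, large markets | Any $F$, large markets | Any $F$, any size |
|---|---|---|---|
| 0.01 | 0.054 | 0.100 | 0.378 |
| 0.05 | 0.151 | 0.224 | 0.418 |
| 0.10 | 0.233 | 0.334 | 0.468 |
| 0.25 | 0.416 | 0.597 | 0.618 |
| 0.50 | 0.645 | 0.847 | 0.847 |
| 0.90 | 0.936 | 0.995 | 0.995 |

The base case of van Ryzin and Vulcano has $c=1$, valuations uniform on $[0.75,1.25]$, $N=50$, and $h=0.01$. Here $\pi(s)=(0.25-s)^2/2$. Their reported profits imply that the auction recovers a fraction 0.13 of the list-price shortfall. The fraction is 0.07 with 1,000 buyers, 0.09 with $h=0.10$, and 0.14 with $N$ uniform on $\{10,\dots,90\}$. By Theorem 1, no traffic distribution or holding cost rate can raise it above 0.25.

The surge example comes close to this limit with the same valuations and costs. It has $d=2$ and $\varepsilon=0.08$, so traffic doubles in 8% of periods. From (6) and (7),
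$$
\bar\Pi_0=0.03375,\qquad \bar\Pi_A\ge0.03,\qquad \bar\Pi_L\approx0.028935 .
$$
The auction recovers at least 0.22 of the shortfall, and the gap is at least 3.5% of its profit. The traffic has a coefficient of variation of 0.25. Their most variable traffic has a coefficient of 0.47 but a gap of only 2.59%.

## 5. Conclusions

With a linear holding cost, a list-price firm can reproduce part of an auction's advantage by adjusting its stock and price. Theorems 1–4 identify exactly how much it can fail to reproduce in the worst case. For increasing hazard rates, more than 63% of its shortfall from the free-storage profit remains under every selling mechanism.

Our tightness results allow the traffic distribution and the holding cost to vary. Two traffic levels suffice for Theorem 1, but the examples for Theorems 3 and 4 spread traffic over many orders of magnitude. We have not determined the best constants for a prescribed family such as Poisson traffic, or for unrestricted ordering policies with positive leadtimes.

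## Appendix

**Proof of Lemma 2.** Let $e_n(s)=E|N_s/n-XQ(s)|$. For every real $z\ge0$,
$$
\big|m(s,nz)/n-E\min\{XQ(s),z\}\big|\le e_n(s).
$$
The binomial variance gives $e_n(s)\le(1+\sqrt{E[N]})/n$, which tends to zero uniformly in $s$. Also, $e_n(s)\le(2E[X]+1)Q(s)$.

Dominated convergence gives $\int e_n(s)\,ds\to0$. We also have $\sup_sp(s)e_n(s)\to0$, because $p$ is bounded on compact subsets of $[0,\bar s)$ and $R(s)\to0$ as $s\to\bar s$.

The scaled objectives in (2) and (3) thus converge uniformly, and so do their suprema. Substituting $z=Q(j)y$ in the second gives the stated form. The claims about $\Pi_0$ and $\delta$ follow from $E[N]/n\to E[X]$. $\square$

**Proof of Lemma 3.** Approximate $Q$ within $\gamma$ in $L^1$ by a continuous piecewise linear function $\tilde Q$ that decreases strictly from $\tilde Q(0)<1$ to zero on a bounded interval. Let $\varphi$ be its inverse on $[0,\tilde Q(0)]$. Extend $\varphi$ linearly to $[0,1]$, with the negative slope that makes $\int_0^1\varphi=-c$. Define
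$$
v(q)=c+\frac1q\int_0^q\varphi(u)\,du,\qquad v(0)=c+\varphi(0).
$$
This function is continuously differentiable, with $v'<0$ on $[0,1]$ and $v(1)=0$. Hence $F(v(q))=1-q$ defines a distribution with a continuous positive density on $[0,v(0)]$. Its virtual value is $J(v(q))=(qv(q))'=c+\varphi(q)$. So $F$ satisfies Assumption 1 and generates $\tilde Q$.

Replacing $Q$ by $\tilde Q$ changes $m(s,z)$ by at most $E[N]\,|Q(s)-\tilde Q(s)|$. It changes $\pi(0)$ and each $r(q)$ by at most $\gamma$. The coefficient of $r(q)$ in the first formula of (8) is at most $E[N]$. Each profit therefore changes by at most $\gamma E[N]$. The same estimates hold for the limits, with $E[X]$ in place of $E[N]$. $\square$

## Endnote

1. Van Ryzin and Vulcano take $\bar v$ finite, but the formula needs only a finite mean. The virtual-value identity (Myerson 1981, McAfee and McMillan 1987) bounds each period's expected profit by (2), and the stated policy attains that bound.

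## References

Alaei, S., J. Hartline, R. Niazadeh, E. Pountourakis, Y. Yuan. 2019. Optimal auctions vs. anonymous pricing. *Games Econom. Behav.* **118** 494–510.

Beyhaghi, H., N. Golrezaei, R. Paes Leme, M. Pál, B. Sivan. 2021. Improved revenue bounds for posted-price and second-price mechanisms. *Oper. Res.* **69** 1805–1822.

Bulow, J., J. Roberts. 1989. The simple economics of optimal auctions. *J. Political Econom.* **97** 1060–1090.

Chawla, S., J. Hartline, D. Malec, B. Sivan. 2010. Multi-parameter mechanism design and sequential posted pricing. *Proc. 42nd ACM Sympos. Theory Comput.* 311–320.

Chen, Y., V. Farias. 2013. Simple policies for dynamic pricing with imperfect forecasts. *Oper. Res.* **61** 612–624.

Dütting, P., F. Fischer, M. Klimm. 2016. Revenue gaps for static and dynamic posted pricing of homogeneous goods. arXiv:1607.07105.

Hajiaghayi, M., R. Kleinberg, T. Sandholm. 2007. Automated online mechanism design and prophet inequalities. *Proc. 22nd AAAI Conf. Artificial Intelligence* 58–65.

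Harris, M., A. Raviv. 1981. A theory of monopoly pricing schemes with demand uncertainty. *Amer. Econom. Rev.* **71** 347–365.

Huh, W. T., G. Janakiraman. 2008. Inventory management with auctions and other sales channels: Optimality of (s, S) policies. *Management Sci.* **54** 139–150.

Jin, Y., S. Jiang, P. Lu, H. Zhang. 2021. Tight revenue gaps among multi-unit mechanisms. arXiv:2102.07454.

Jin, Y., Y. Li. 2026. Anonymous pricing in large markets. arXiv:2601.16488.

McAfee, R. P., J. McMillan. 1987. Auctions with a stochastic number of bidders. *J. Econom. Theory* **43** 1–19.

Myerson, R. 1981. Optimal auction design. *Math. Oper. Res.* **6** 58–73.

Scarf, H. 1958. A min-max solution of an inventory problem. K. Arrow, S. Karlin, H. Scarf, eds. *Studies in the Mathematical Theory of Inventory and Production.* Stanford University Press, 201–209.

Van Mieghem, J., M. Dada. 1999. Price versus production postponement: Capacity and competition. *Management Sci.* **45** 1631–1649.

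van Ryzin, G., G. Vulcano. 2004. Optimal auctioning and ordering in an infinite horizon inventory-pricing system. *Oper. Res.* **52** 346–367.

Wang, R. 1993. Auctions versus posted-price selling. *Amer. Econom. Rev.* **83** 838–851.

Yan, Q. 2011. Mechanism design via correlation gap. *Proc. 22nd ACM-SIAM Sympos. Discrete Algorithms* 710–719.
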